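\documentclass[onecolumn,english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,float,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Unit-Modulus Sequences with Virtually Zero Autocorrelation
Sidelobes on Nearly Half of the Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unit-modulus sequence of length $N$ has $N-1$ free phases, which
suggests that its aperiodic autocorrelation can be nulled on a zone of
about $N/2$ lags. This count guides designs based on the weighted
integrated sidelobe level (WISL), but the evidence for it has been
numerical. In this paper, we prove that a zone of this width is
asymptotically attainable with sidelobes smaller than any power of $N$.
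For every fixed $A$ and every sufficiently large $N$, we construct a
unit-modulus sequence whose unnormalized sidelobes are at most $N^{-A}$
at all lags $1\le k\le N/2-N^{39/40}$. The sequence consists of two
periods of a chirp, slightly extended and multiplied by an envelope
whose correlations factor into two analytic functions. We do not prove
that the sidelobes can be made exactly zero on this whole zone. For exact
zeros, we give closed-form ten-phase sequences with a zone of $N/5$ lags,
whenever $N/10$ is the length of a binary Golay pair.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} radar, sonar and synchronization, a weak return can
be hidden by the autocorrelation sidelobes of a strong one. Often only
delays up to a known maximum matter, and one then asks for a sequence
whose sidelobes vanish in a zone around the mainlobe. Since power
amplifiers are most efficient at constant amplitude, the sequence should
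also have unit modulus \cite{he2012}.

The aperiodic autocorrelations of a sequence $\{x_n\}_{n=1}^N$ are
\begin{equation}
r_k=\sum_{n=1}^{N-k}x_n^*x_{n+k},\quad k=0,\ldots,N-1,
\end{equation}
and, for weights $w_k\ge0$, its weighted integrated sidelobe level is
\begin{equation}
{\rm WISL}=\sum_{k=1}^{N-1}w_k|r_k|^2 .
\end{equation}
Stoica, He and Li \cite{stoica2009} and Song, Babu and Palomar
\cite{song2016} developed algorithms for this metric that produce
virtually zero sidelobes at selected lags. In \cite{song2016}, 40 lags of
a sequence of length 100 are suppressed to about $-160$ dB. The
explanation offered there is that 99 free phases are enough to satisfy 80
real equations. By the same count, a zone of up to $(N-1)/2$ lags should
be possible. The theory in \cite{song2016} guarantees stationarity of the
limit points, and leaves open whether long sequences with such zones
exist.

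The analytical constructions do not answer this question. The Frank and
Chu sequences have sidelobes of order $\sqrt N$ at lags of order $\sqrt N$
\cite{mow1997}; see the survey \cite{schmidt2016}. The results on
ultraflat polynomials \cite{kahane1980,bombieri2009} and step-chirp
sequences \cite{du2026} make the sidelobes small relative to the
mainlobe, and give no bound on $|r_k|$ that tends to zero. Huffman
sequences \cite{huffman1962} have exact zeros but varying amplitude.
Golay sequences can have long zero zones in their \emph{periodic}
autocorrelation \cite{gong2013,gu2021}, and sparse complementary pairs
\cite{pai2023} obtain aperiodic zones by using zero entries. We are not
aware of an earlier published proof that the aperiodic sidelobes of a
single unit-modulus sequence can tend to zero on a zone proportional to
its length.

In this paper, we reach the width suggested by the count. For every fixed
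$A$ and all sufficiently large $N$, we construct a unit-modulus sequence
with
\begin{equation}
|r_k|\le N^{-A},\quad 1\le k\le N/2-N^{39/40}.\label{eq:main}
\end{equation}
Hence, for bounded weights supported on these lags, the minimum WISL tends
to zero faster than any power of $N$. The result is asymptotic, concerns
the zone adjacent to the mainlobe, and gives very small rather than
exactly zero sidelobes. We complement it with an exact zone of $N/5$ lags
for an infinite family of lengths.

Modifying the phase of a chirp near its ends in order to reduce sidelobes
is an old idea \cite{cook1964}, and the frequency law of our sequences
resembles the linear-plus-tangent law of \cite{collins1999}. We also use
the classical construction of an analytic function from its boundary
modulus \cite{garnett2007}. The new step is to arrange that the start,
the middle and the end of the sequence jointly realize a product of two
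such functions.

The paper proceeds as follows. Section \ref{sec:problem} states the
problem. Section \ref{sec:design} constructs the envelope, Section
\ref{sec:small} corrects the small lags, and Section \ref{sec:analysis}
proves \eqref{eq:main}. Section \ref{sec:exact} treats exact zeros, and
Section \ref{sec:conclusion} concludes.

\emph{Notation}: We write $j=\sqrt{-1}$ and $(\cdot)^*$ for complex
conjugation. For a period $T$, we put $E(t)=e^{j2\pi t/T}$, and
$\hat f(m)=T^{-1}\int_0^Tf(t)E(-mt)\,dt$ is the $m$th Fourier coefficient
of $f$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken over one
period, without normalization. The set of continuous $T$-periodic
functions with $\hat f(m)=0$ for all $m<0$ is denoted by $\cA$. These are
the functions $F(E(t))$ with $F$ analytic in the unit disk and continuous
on its closure. Thus $\cA$ is closed under sums, products, translations
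and exponentials.

\section{Problem Formulation\label{sec:problem}}

For a zone of $Z$ lags, consider the problem
\begin{equation}
\begin{array}{ll}
\underset{x_n}{\mathsf{minimize}} & \max_{1\le k\le Z}|r_k|\\
\mathsf{subject\;to} & |x_n|=1,\ n=1,\ldots,N.
\end{array}\label{eq:problem}
\end{equation}
If its optimal value is $\rho$, then the minimum WISL is at most
$\rho^2\sum_kw_k$ for all weights supported on $\{1,\ldots,Z\}$.

A common phase does not affect $r_k$, so $r_1=\cdots=r_Z=0$ is a system of
$2Z$ real equations in $N-1$ unknowns. Having $2Z\le N-1$ does not by
itself give even an approximate solution. For example, the single equation
$r_{N-1}=0$ has none, since $|r_{N-1}|=1$. Our goal is to bound $\rho$
when $Z/N\to1/2$.

In Sections \ref{sec:design}--\ref{sec:analysis} we fix a positive integer
$A$ and set
\begin{equation}
\begin{gathered}
P=40(A+2),\quad L=\lfloor N^{1/20}\rfloor,\quad D=L^2,\quad J=L^3,\\
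T=\lfloor N/2\rfloor-L,\quad \sigma=N-2T-2L\in\{0,1\},\quad
\delta=L^{-2P}.
\end{gathered}\label{eq:param}
\end{equation}
The constant $C$, which may change from line to line, and the constants in
$O(\cdot)$ depend only on $A$. We always assume that $N$ is sufficiently
large in terms of $A$. In particular, $T\delta\le1$.

\section{Sequence Design via Analytic Factorization\label{sec:design}}

We first explain the method, and then construct the analytic factors and
the envelope that realizes them.

\subsection{The Factorization Method}

The chirp $q(n)=e^{j\pi n(n+T)/T}$ has period $T$ on the integers, and
$q^*(n)q(n+k)=q(k)E(kn)$. Let $g$ be an envelope that has unit modulus on
$N$ consecutive integers and is zero on all others. Let $\psi$ be a real
$T$-periodic function. Up to a shift of the index, our sequence is
\begin{equation}
x_n=q(n)\,e^{j\psi(n)}g(n).\label{eq:x}
\end{equation}
Grouping the terms of $r_k$ modulo $T$ gives
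\begin{equation}
r_k=q(k)\sum_{n\bmod T}K_k(n)\Phi_k(n)E(kn),\label{eq:fold}
\end{equation}
where
\begin{equation}
K_k(n)=\sum_{m}g^*(n+mT)\,g(n+k+mT),\quad
\Phi_k=e^{j\Delta_k\psi},\quad
\Delta_k\psi(t)=\psi(t+k)-\psi(t).
\end{equation}
For any $T$-periodic $f$ with an absolutely convergent Fourier series,
\begin{equation}
\sum_{n\bmod T}f(n)E(kn)=T\sum_m\hat f(mT-k).\label{eq:alias}
\end{equation}
If $f\in\cA$ and $0<k<T$, the terms with $m\le0$ vanish. If $f$ is also
smooth, the remaining terms are tiny unless $k$ is close to $T$. We
therefore seek an envelope for which $K_k(n)$ is nearly $a(n)b(n+k)$,
where $t\mapsto a(t)b(t+k)$ is a smooth function in $\cA$.

The following observation motivates the construction. If $g$ consists of
two equal periods, then $K_k(n)$ has two terms when $n$ and $n+k$ lie in
the same period, and one term otherwise. This suggests
$b(t+T)=b(t)/2$. The function $(\sin(\pi t/T))^{-j\gamma}$ with
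$e^{\pi\gamma}=2$, continued through the upper half-plane, has this
property and has unit modulus on $(0,T)$. However, it is singular at the
multiples of $T$. We will remove the singularities by adding about $L$
samples at each end, so that three samples of $g$ share each residue
near zero.

\subsection{Construction of the Factors}

We begin with the product $c=ab$. For a complex number $h$, put
\begin{equation}
c=1+e^{jh},\quad s=\arg c,\quad d=\arccos(|c|/2-\cos s),\quad
\phi=\frac{s+d}2,\quad\chi=\frac{s-d}2.\label{eq:angles}
\end{equation}
If $h\in[-\pi/3,\pi/3]$, then $s=h/2$ and $d=\pi/2$, so
\begin{equation}
\phi=h/4+\pi/4,\qquad\chi=h/4-\pi/4.\label{eq:realangles}
\end{equation}
Hence there is an absolute constant $\epsilon_0>0$ such that, on the
closed complex $\epsilon_0$-neighborhood of this interval, $\log|c|$,
$\phi$ and $\chi$ are smooth real functions of
$({\rm Re}\,h,{\rm Im}\,h)$ and $|\phi|,|\chi|\le2\pi/5$. Since
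$4\cos\phi\cos\chi=2(\cos s+\cos d)=|c|$, we have on this neighborhood
\begin{equation}
c=4\cos\phi\,\cos\chi\;e^{j(\phi+\chi)}.\label{eq:cfactor}
\end{equation}

Next we let $h$ depend on $t$. Denote by $\tau$ the distance from $t$ to
the nearest multiple of $T$.

\begin{lem}\label{lem:h}
There is an infinitely differentiable $h\in\cA$, given by \eqref{eq:h}
below, with the following properties.
\begin{enumerate}
\item $h$ takes values within $\epsilon_0$ of $[-\pi/3,\pi/3]$ and is real
when $\tau\ge L$.
\item $h(-L)=\pi/3$, $h(L)=-\pi/3$, and all derivatives of $h$ vanish at
$\pm L$. Also $h^{(p)}(T/2)=0$ for $0\le p\le2P$.
\item $|h^{(p)}(t)|\le CL^{-p}\min\{1,(L/\tau)^2\}$ for $0\le p\le2P$, and
$|h(t)|\le C\delta$ when $\tau\ge D$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:h}.
\end{IEEEproof}

From now on $c$, $\phi$ and $\chi$ are the functions of $t$ obtained by
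substituting $h(t)$ in \eqref{eq:angles}. Note that $c\in\cA$. On
$[-T/2,T/2]$ define
\begin{equation}
\mu(t)=\begin{cases}
|c(t)|, & t\le-L,\\
2\cos\chi(t), & -L\le t\le L,\\
1, & t\ge L,
\end{cases}
\qquad\beta(t)=\log\mu(t)+\frac tT\log2.\label{eq:mu}
\end{equation}
By \eqref{eq:realangles}, the adjacent formulas both give $\sqrt3$ at
$-L$, and both give $1$ at $L$. All derivatives of $h$ vanish at these
points, so $\mu$ is smooth. At $-T/2$ we have $\mu=2$, and the first $2P$
derivatives of $\mu$ vanish. Thus $\beta$ extends to a $T$-periodic
function with $2P$ continuous derivatives.

The conjugate function of $\beta$ is
\begin{equation}
\tilde\beta(t)=\frac1T\int_0^{T/2}\big(\beta(t-v)-\beta(t+v)\big)
\cot\frac{\pi v}T\,dv,\label{eq:conj}
\end{equation}
and it satisfies $\beta+j\tilde\beta\in\cA$ \cite{garnett2007}. For all
real $t$, define
\begin{equation}
B=e^{\beta+j\tilde\beta},\quad b(t)=2^{-t/T}B(t),\quad a=c/b,\quad
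H_k(t)=a(t)b(t+k).\label{eq:ab}
\end{equation}
Then $b(t+T)=b(t)/2$, and $|b|=\mu$ on $[-T/2,T/2]$. Both $a$ and $b$ are
$O(1)$ on $[-T,2T]$.

\begin{lem}\label{lem:H}
We have $\int_0^{2T}|b'|\le C\log T$. For $1\le k\le T$, the function
$H_k$ belongs to $\cA$, has $P$ continuous derivatives, and satisfies
\begin{align}
\|H_k^{(p)}\|_\infty&\le C\big((\log T)/L\big)^p,\quad0\le p\le P,
\label{eq:Hsmooth}\\
\|H_k-2\|_1&\le C(L+k\log T).\label{eq:Hnear}
\end{align}
\end{lem}
\begin{IEEEproof}
Since $c$, $B$ and $1/B$ belong to $\cA$, so does
$H_k(t)=2^{-k/T}c(t)B(t+k)/B(t)$. By Lemma \ref{lem:h} and the chain rule,
\[
\|\beta^{(p)}\|_\infty\le CL^{-p}\quad(0\le p\le2P),\qquad
\|\beta'\|_1\le C,\qquad\|\beta''\|_1\le C/L.
\]
Split the integral in \eqref{eq:conj} at $v=L$ and use
$T^{-1}\cot(\pi v/T)\le1/(\pi v)$. For any continuously differentiable
periodic $f$, this gives
\[
\|\tilde f\|_\nu\le C\big(L\|f'\|_\nu+\|f\|_\nu\log T\big),
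\quad\nu\in\{1,\infty\}.
\]
Conjugation commutes with differentiation. Therefore
$\|\tilde\beta^{(p)}\|_\infty\le CL^{-p}\log T$ for $p\le P$, and
$\|\tilde\beta'\|_1\le C\log T$. The bound on $\int|b'|$ and
\eqref{eq:Hsmooth} follow by the chain and product rules. Finally,
\[
H_k(t)-2=(c(t)-2)+a(t)\big(b(t+k)-b(t)\big).
\]
The first term has $L^1$ norm at most $C\|h\|_1\le CL$, and the second at
most $Ck\int_0^{2T}|b'|$.
\end{IEEEproof}

\subsection{Construction of the Envelope}

For each integer $t\in(-T/2,T/2]$, put $G=e^{-j\chi}b/|b|$ and
\begin{equation}
\big(g(t),\,g(t+T),\,g(t+2T)\big)=\begin{cases}
(0,\ a^*,\ e^{jh}a^*), & t<-L,\\
(e^{-2j\phi}G,\ G,\ e^{2j\chi}G), & -L\le t<L+\sigma,\\
(e^{-jh}b,\ b,\ 0), & t\ge L+\sigma,
\end{cases}\label{eq:g}
\end{equation}
where all functions on the right are evaluated at $t$. Set $g=0$ at all
other integers.

\begin{lem}\label{lem:g}
The envelope has unit modulus at the $N$ integers
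$-L,\ldots,2T+L+\sigma-1$ and is zero elsewhere. For every integer
$t\in(-T/2,T/2]$,
\begin{equation}
g(t)+g(t+T)=a^*(t),\qquad g(t+T)+g(t+2T)=b(t).\label{eq:sums}
\end{equation}
For every integer $n\in[D,T-D]$, we have $g(n+mT)=0$ unless
$m\in\{0,1\}$, and
\begin{equation}
\begin{gathered}
g(n)=b(n)+O(\delta),\qquad g(n+T)=b(n)+O(\delta),\\
|b(n)|=1+O(\delta),\qquad a(n)=2b^*(n)+O(\delta).
\end{gathered}\label{eq:bulk}
\end{equation}
\end{lem}
\begin{IEEEproof}
In the first case of \eqref{eq:g}, $h$ is real and $|a|=|c|/\mu=1$. The
last two entries sum to $ca^*=b$. In the third case, $h$ is real and
$|b|=1$. The first two entries sum to $c^*b=a^*$. In the second case, all
entries have unit modulus and $|b|=2\cos\chi$. The last two sum to
$2\cos\chi\,e^{j\chi}G=b$. The conjugate of the sum of the first two is
$2\cos\phi\,e^{j\phi}G^*$. By \eqref{eq:cfactor} its product with $b$ is
$c$, so it equals $a$. This proves \eqref{eq:sums} and the statements on
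the modulus and support.

Now let $n\in[D,T-D]$, so that $h(n)=O(\delta)$ and $c(n)=2+O(\delta)$.
If $n\le T/2$, the first three relations in \eqref{eq:bulk} follow from
the third case of \eqref{eq:g}. If $n>T/2$, the first case applies with
$t=n-T$. It gives
\[
g(n)=a^*(t)=b(t)/c(t)=2b(n)/c(n),\qquad g(n+T)=e^{jh(n)}g(n),
\]
and the same relations follow. The last relation then follows from
$a=c/b$.
\end{IEEEproof}

The identities \eqref{eq:sums} allow the abrupt start and end of the
sequence to be absorbed into the smooth functions $a$ and $b$.

\begin{lem}\label{lem:K}
For $2D<k\le T-2D$ and all integers $n$,
\begin{equation}
K_k(n)=H_k(n)+O(\delta).\label{eq:KH}
\end{equation}
For $1\le k\le2D$,
\begin{equation}
\sum_{n\bmod T}|K_k(n)-2|\le CD\log T.\label{eq:Knear}
\end{equation}
\end{lem}
\begin{IEEEproof}
Both $K_k$ and $H_k$ are $T$-periodic, so for \eqref{eq:KH} we may take
$-D<n\le T-D$. If $|n|<D$, then $n+k\in[D,T-D]$. By \eqref{eq:bulk} and
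\eqref{eq:sums},
\[
K_k(n)=\big(g(n)+g(n+T)\big)^*b(n+k)+O(\delta)=a(n)b(n+k)+O(\delta).
\]
If $n\in[D,T-D]$, put $v=n+k\in[D,2T-D]$. Then
\[
K_k(n)=b^*(n)\big(g(v)+g(v+T)\big)+O(\delta).
\]
We claim that $g(v)+g(v+T)=2b(v)+O(\delta)$. For $v\le T-D$, this follows
from \eqref{eq:bulk}. For $|v-T|<D$, the sum is exactly $b(v-T)=2b(v)$ by
\eqref{eq:sums}. For $v\ge T+D$, we have $g(v+T)=0$ and
$g(v)=b(v-T)+O(\delta)$. The claim and $a(n)=2b^*(n)+O(\delta)$ give
\eqref{eq:KH}.

Now let $k\le2D$. For $n\in[D,T-3D]$, \eqref{eq:bulk} gives
\[
K_k(n)=2b^*(n)b(n+k)+O(\delta)=2+O\big(|b(n+k)-b(n)|+\delta\big).
\]
By Lemma \ref{lem:H}, these errors sum to $O(k\log T+T\delta)$. There are
$O(D)$ other residues, and $|K_k|\le3$ at each of them.
\end{IEEEproof}

\section{Correction of the Small Lags\label{sec:small}}

The factorization \eqref{eq:KH} does not cover the lags $k\le2D$. In this
section, we choose the slowly varying phase $\psi$ to cancel them. Its
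Fourier coefficients must decay quickly, so that the other lags are not
disturbed. To enforce this, we use the norm
\begin{equation}
\|f\|=\sum_m|\hat f(m)|\,e^{|m|/D},
\end{equation}
which satisfies $\|f\|_\infty\le\|f\|$ and
$\|f_1f_2\|\le\|f_1\|\,\|f_2\|$.

If $H\in\cA$ and $k\ge1$, only the frequencies $m\le-k$ of $f$ contribute
to $\int_0^TH(t)f(t)E(kt)\,dt$. Hence
\begin{equation}
\Big|\int_0^TH(t)f(t)E(kt)\,dt\Big|\le e^{-k/D}\|H\|_1\|f\|.
\label{eq:onesided}
\end{equation}
Define the linear functionals
\begin{equation}
\Lambda_kf=\begin{cases}
\sum_{n\bmod T}K_k(n)f(n)E(kn), & 1\le k\le2D,\\[2pt]
\int_0^TH_k(t)f(t)E(kt)\,dt, & 2D<k\le T,
\end{cases}\label{eq:Lambda}
\end{equation}
and let $\Lambda_k^0$ be the same functional with $K_k$ or $H_k$ replaced
by the constant $2$. Then
\begin{align}
|\Lambda_kf|&\le CT\,e^{-k/D}\|f\|, && 1\le k\le T,\label{eq:L1}\\
|(\Lambda_k-\Lambda_k^0)f|&\le CJ(\log T)\,e^{-k/D}\|f\|, &&
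1\le k\le J.\label{eq:L2}
\end{align}
For $k\le2D$, these bounds follow from $|K_k|\le3$, \eqref{eq:Knear} and
$e^{-k/D}\ge e^{-2}$. For $k>2D$, they follow from Lemma \ref{lem:H} and
\eqref{eq:onesided}, applied to $H_k$ and $H_k-2$.

Let $\mathcal V$ be the space of real trigonometric polynomials with
frequencies $1\le|m|\le J$. For $\psi\in\mathcal V$ and $k\ge1$,
\begin{equation}
\|\Delta_k\psi\|\le\frac{2\pi kJ}T\|\psi\|.\label{eq:diff}
\end{equation}
For $k\le J$, orthogonality of the exponentials gives
\begin{equation}
\Lambda_k^0(j\Delta_k\psi)=m_k\hat\psi(-k),\qquad
m_k=2jT\big(E(-k^2)-1\big).
\end{equation}
Since $J^2\le T/2$, we have $|m_k|=4T\sin(\pi k^2/T)\ge8k^2$. Define
$\cM:\mathcal V\to\mathcal V$ by
\begin{equation}
\widehat{\cM\psi}(-k)=\hat\psi(-k)-\frac{\Lambda_k(e^{j\Delta_k\psi})}{m_k},
\quad k=1,\ldots,J,\label{eq:M}
\end{equation}
the coefficients at positive frequencies being the conjugates of these.

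\begin{lem}\label{lem:psi}
The map $\cM$ is a contraction of the ball
$\{\psi\in\mathcal V:\|\psi\|\le J\}$ into itself. Its fixed point
satisfies
\begin{equation}
\Lambda_k\Phi_k=0\quad(1\le k\le J),\qquad
|\Lambda_k\Phi_k|\le CTe^{-L/2}\quad(J<k\le T).\label{eq:psi}
\end{equation}
\end{lem}
\begin{IEEEproof}
For $k\le J$, write $u=j\Delta_k\psi$. Then
\begin{equation}
-m_k\widehat{\cM\psi}(-k)=\Lambda_k1+(\Lambda_k-\Lambda_k^0)u
+\Lambda_k(e^u-1-u).\label{eq:expand}
\end{equation}
The term $\Lambda_k1$ is zero for $k>2D$, because $H_k\in\cA$. For
$k\le2D$, it equals $(\Lambda_k-\Lambda_k^0)1$ and is $O(D\log T)$ by
\eqref{eq:Knear}. Since $\sum_kk^{-2}$ converges,
\[
\|\cM0\|\le CD\log T\le J/2.
\]

Let $\psi_1,\psi_2$ lie in the ball, with corresponding $u_1,u_2$. By
\eqref{eq:diff},
\[
\|u_i\|\le2\pi J^3/T\le1,\qquad
\|u_1-u_2\|\le2\pi(J^2/T)\|\psi_1-\psi_2\|.
\]
The power series of the exponential gives
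\[
\|(e^{u_1}-1-u_1)-(e^{u_2}-1-u_2)\|\le C(J^3/T)\|u_1-u_2\|.
\]
By \eqref{eq:L1} and \eqref{eq:L2}, the right sides of \eqref{eq:expand}
for $\psi_1$ and $\psi_2$ differ by at most
\[
Ce^{-k/D}(J\log T+J^3)(J^2/T)\|\psi_1-\psi_2\|.
\]
Multiplying by $e^{k/D}/|m_k|$ and summing over $k$, we obtain
\[
\|\cM\psi_1-\cM\psi_2\|\le C(J^5/T)\|\psi_1-\psi_2\|.
\]
Here $J^5/T=O(N^{-1/4})$, so the factor is at most $1/2$. Thus $\cM$ is a
contraction of the ball into itself. By \eqref{eq:M}, its fixed point
satisfies the first part of \eqref{eq:psi}.

For $k>J$, \eqref{eq:diff} gives
$\|\Phi_k\|\le e^{2\pi kJ^2/T}\le e^{k/(2D)}$, since
$4\pi J^2D=4\pi L^8\le T$. By \eqref{eq:L1},
$|\Lambda_k\Phi_k|\le CTe^{-k/(2D)}\le CTe^{-L/2}$.
\end{IEEEproof}

Algorithm \ref{alg:design} collects the steps of the design. Its only
iterative step involves $J\le N^{3/20}$ complex unknowns.

\begin{algorithm}[tbh]
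\textbf{Require:} positive integer $A$, length $N$ sufficiently large in
terms of $A$
\begin{enumerate}
\item Set the parameters as in \eqref{eq:param}.
\item Form $h$ by \eqref{eq:h}, and $c,\phi,\chi$ by \eqref{eq:angles}.
\item Form $a$ and $b$ by \eqref{eq:mu}--\eqref{eq:ab}, and $g$ by
\eqref{eq:g}.
\item Let $\psi$ be the limit of the iteration $\psi\leftarrow\cM\psi$ in
\eqref{eq:M}, started at $\psi=0$.
\item Output $q(n)e^{j\psi(n)}g(n)$ for $n=-L,\ldots,N-L-1$.
\end{enumerate}
\caption{Design of a virtually zero correlation zone.\label{alg:design}}
\end{algorithm}

\section{Sidelobe Analysis\label{sec:analysis}}

It remains to compare the sum in \eqref{eq:fold} with the integral in
\eqref{eq:Lambda}. This gives the main result.

\begin{thm}\label{thm:main}
For every positive integer $A$ there is an $N_0(A)$ such that, for every
$N\ge N_0(A)$, Algorithm \ref{alg:design} defines a unit-modulus sequence
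of length $N$ with
\[
|r_k|\le N^{-A},\quad1\le k\le N/2-N^{39/40}.
\]
\end{thm}
\begin{IEEEproof}
The length and modulus are given by Lemma \ref{lem:g}. For $k\le2D$,
\eqref{eq:fold} and Lemma \ref{lem:psi} give
$r_k=q(k)\Lambda_k\Phi_k=0$.

Let $2D<k\le N/2-N^{39/40}$. Then $T-k\ge N^{39/40}/2\ge2D$, so Lemma
\ref{lem:K} applies. Put $f=H_k\Phi_k$. Since $|\Phi_k|=1$,
\eqref{eq:fold} and \eqref{eq:alias} yield
\begin{equation}
|r_k|\le|\Lambda_k\Phi_k|+T\sum_{m\ne0}|\hat f(mT-k)|+CT\delta,
\label{eq:three}
\end{equation}
where we used $T\hat f(-k)=\Lambda_k\Phi_k$.

For $p\ge1$, we have
$\|\psi^{(p)}\|_\infty\le J(2\pi J/T)^p\le L^{-p}$. Together with
\eqref{eq:Hsmooth}, this gives
$\|f^{(P)}\|_\infty\le C((\log T)/L)^P$. Also $|mT-k|\ge|m|(T-k)$ for
$m\ne0$. Integrating by parts $P$ times, we get
\[
\sum_{m\ne0}|\hat f(mT-k)|\le C\left(\frac{T\log T}{L(T-k)}\right)^P
\le C\big(N^{-1/40}\log N\big)^P.
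\]
Substituting this bound and \eqref{eq:psi} into \eqref{eq:three}, and
recalling that $P=40(A+2)$, we obtain
\[
|r_k|\le CNe^{-L/2}+CN^{-A-1}(\log N)^P+CNL^{-2P}.
\]
The right side is at most $N^{-A}$ for all sufficiently large $N$.
\end{IEEEproof}

Consequently, for $N\ge N_0(A)$, one and the same sequence satisfies
\begin{equation}
{\rm WISL}\le N^{-2A}\sum_kw_k,\qquad
\Big(\sum_kw_k|r_k|^p\Big)^{1/p}\le N^{-A}\Big(\sum_kw_k\Big)^{1/p}
\end{equation}
for all $p\ge1$ and all weights supported on
$1\le k\le N/2-N^{39/40}$. Rounding the phases to multiples of $2\pi/Q$
changes each $r_k$ by at most $2\pi N/Q$. Thus the bound $2N^{-A}$ is
attained with $O(\log N)$ bits per phase.

\section{Exact Zeros on a Shorter Zone\label{sec:exact}}

In this section, we show that a zone proportional to $N$ can also be made
exactly zero, over a fixed alphabet. Two binary sequences $\mathbf u$ and
$\mathbf v$ of length $M$ form a Golay pair if their aperiodic
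autocorrelations sum to zero at every nonzero lag. Such pairs exist
whenever $M$ is a product of powers of $2$, $10$ and $26$
\cite{turyn1974}. As in \cite{turyn1974,gu2021}, we concatenate scaled
copies of a pair. Here the scale factors are chosen to cancel aperiodic
correlations.

Let $\omega=e^{j\pi/5}$ and
$(y_0,\ldots,y_4)=(\omega^{-2},-\omega,1,\omega^{-1},\omega^2)$. Then
\begin{equation}
\begin{aligned}
\textstyle\sum_{i=0}^3y_i^*y_{i+1}
&=-\omega^3-\omega^{-1}+\omega^{-1}+\omega^3=0,\\
\textstyle\sum_{i=0}^3y_iy_{i+1}
&=-\omega^{-1}-\omega+\omega^{-1}+\omega=0,\\
\textstyle\sum_{i=0}^4y_i^2
&=\omega^{-4}+\omega^2+1+\omega^{-2}+\omega^4=0.
\end{aligned}\label{eq:y}
\end{equation}

\begin{thm}\label{thm:exact}
Let $(\mathbf u,\mathbf v)$ be a binary Golay pair of length $M$. The
concatenation
\[
(y_0\mathbf u,\ y_0^*\mathbf v,\ y_1\mathbf u,\ y_1^*\mathbf v,\ \ldots,\
y_4\mathbf u,\ y_4^*\mathbf v)
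\]
has length $N=10M$, its entries are tenth roots of unity, and $r_k=0$ for
$1\le k\le N/5$.
\end{thm}
\begin{IEEEproof}
Put $Z=2M$ and
\[
U=\sum_{n=1}^Mu_nz^{n-1},\quad V=\sum_{n=1}^Mv_nz^{M+n-1},\quad
Y_1=\sum_{i=0}^4y_iz^{iZ},\quad Y_2=\sum_{i=0}^4y_i^*z^{iZ}.
\]
On $|z|=1$, the sidelobe $r_k$ is the coefficient of $z^k$ in
\[
|UY_1+VY_2|^2=|U|^2|Y_1|^2+|V|^2|Y_2|^2+2\,{\rm Re}(UV^*Y_1Y_2^*).
\]
By \eqref{eq:y}, each of $|Y_1|^2-5$, $|Y_2|^2-5$ and $Y_1Y_2^*$ contains
only exponents of absolute value at least $2Z$. The exponents in $|U|^2$,
$|V|^2$ and $UV^*$ have absolute value less than $Z$. Apart from terms
with exponents of absolute value greater than $Z$, the expression
therefore equals $5(|U|^2+|V|^2)$. This is the constant $10M$ by the Golay
property.
\end{IEEEproof}

\section{Conclusion\label{sec:conclusion}}

We have shown that the zone width $N/2$, suggested by counting degrees of
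freedom, is asymptotically attained by unit-modulus sequences of every
sufficiently large length, with sidelobes below any fixed power of $N$.
The construction makes the folded correlation of the envelope a product of
two analytic functions, and removes the first few sidelobes by a
contraction. For ten times a binary Golay length, an exact zone of $N/5$
lags is available in closed form.

The threshold $N_0(A)$ in our proof is very large, and we make no claim
about performance at practical lengths. Three questions remain open:
whether exact zeros are possible on $(1/2-o(1))N$ consecutive lags
starting at lag one, whether $1/2$ is also an upper limit for this zone,
and whether the count can be attained for general lag sets, such as the
two-interval pattern used in \cite{song2016}.

\appendices
\section{Proof of Lemma \ref{lem:h}\label{app:h}}
\begin{IEEEproof}
Let $\eta=2\pi L/T$. For $|z|\le1$ with $z\ne e^{\pm j\eta}$, define
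\[
\ell(z)=-j\eta+\log(1-ze^{j\eta})-\log(1-ze^{-j\eta}),
\]
using principal logarithms, and put $\lambda(t)=\ell(E(t))$. Since
$\arg(1-e^{j\theta})=(\theta-\pi)/2$ for $0<\theta<2\pi$,
\begin{equation}
{\rm Re}\,\lambda(t)=\log\left|\frac{\sin(\pi(t+L)/T)}{\sin(\pi(t-L)/T)}
\right|,\qquad
{\rm Im}\,\lambda(t)=\begin{cases}0,&\tau>L,\\-\pi,&\tau<L.\end{cases}
\label{eq:lambda}
\end{equation}
The harmonic function ${\rm Im}\,\ell$ is bounded, so it lies in
$[-\pi,0]$ throughout the disk. Moreover, ${\rm Re}\,\ell\to\pm\infty$ as
$z\to e^{\pm j\eta}$.

Consider the odd entire function
\[
\Theta(\zeta)=\frac{\int_0^\zeta v^{2P}e^{-v^2}dv}
{\int_0^\infty v^{2P}e^{-v^2}dv}.
\]
It maps the real line into $[-1,1]$ and has a zero of order $2P+1$ at the
origin. In the strip $|{\rm Im}\,\zeta|\le1$, it tends uniformly to
$\pm1$ as ${\rm Re}\,\zeta\to\pm\infty$, and
\begin{equation}
\Theta^{(i)}(\zeta)=O_i\big(e^{-({\rm Re}\,\zeta)^2/2}\big),\quad i\ge1.
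\label{eq:Theta}
\end{equation}
Here and below, a subscript indicates additional dependence of the
constant. Choose $0<\kappa\le1/\pi$, depending only on $P$, so that
$(\pi^2\kappa/3)|\Theta'|\le\epsilon_0$ in this strip. Define
\begin{equation}
h(t)=-\frac\pi3\,\Theta\big(\kappa\lambda(t)\big).\label{eq:h}
\end{equation}

The function $\Theta(\kappa\ell(z))$ is analytic in the disk and extends
continuously to its closure. Hence $h\in\cA$ and $h(\pm L)=\mp\pi/3$.
Property 1 follows from \eqref{eq:lambda} and the choice of $\kappa$.
Since $\lambda(T/2)=0$, the function $h$ has a zero of order at least
$2P+1$ at $T/2$.

For the derivative bounds, note that
\[
\lambda'(t)=\xi(t+L)-\xi(t-L),\qquad
\xi(t)=\frac\pi T\cot\frac{\pi t}T,\qquad
\xi^{(p)}(t)=O_p(\tau^{-p-1}).
\]
First suppose $\tau\ge2L$. The mean value theorem, applied to
$\log|\sin(\pi t/T)|$ and its derivatives, gives
$\lambda^{(p)}(t)=O_p(L\tau^{-p-1})$ for every $p\ge0$. In particular,
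$|h(t)|\le C(L/\tau)^{2P+1}$, which is $O(\delta)$ when $\tau\ge D$. For
$p\ge1$, we have $\lambda^{(p)}=O_p(L^{-p}(L/\tau)^2)$, and the chain rule
gives the same bound for $h^{(p)}$.

Now suppose $|t|\le2L$ and $t\ne\pm L$. Let $\Delta\le L$ be the distance
from $t$ to $\{-L,L\}$. Then $\lambda^{(p)}(t)=O_p(\Delta^{-p})$ for
$p\ge1$, and \eqref{eq:lambda} gives
$|{\rm Re}\,\lambda(t)|\ge\log(L/\Delta)-C$. By \eqref{eq:Theta} and the
chain rule, for every $p\ge1$,
\[
h^{(p)}(t)=O_p\big(\Delta^{-p}e^{-\kappa^2({\rm Re}\,\lambda)^2/2}\big)
=O_p\big(\Delta^{-p}(\Delta/L)^{p+1}\big)=O_p\big(L^{-p}\Delta/L\big).
\]
Thus every derivative tends to zero at $\pm L$, so $h$ is infinitely
differentiable there with vanishing derivatives. This also completes the
proof of properties 2 and 3.
\end{IEEEproof}

\end{document}
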